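\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\T}{^{\top}}
\newcommand{\op}{_{\rm op}}
\newcommand{\rms}[1]{\langle #1\rangle}
\newcommand{\wt}{\mathsf L}
\newcommand{\on}{\mathsf o_n}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\dK}{d_{\rm K}}

\title{The Exact Range of Validity of the High-Dimensional\\ Two-Sample Spatial-Sign Test under Elliptical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
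\begin{document}
\maketitle

\begin{abstract}
We consider the two-sample spatial-sign test of Feng and Wang (2026), which standardizes coordinates by pairwise-difference quantiles and is calibrated by a wild bootstrap. Its weighted chi-square null law and the consistency of the bootstrap were obtained for dimension $p=o(n^2/\log^2n)$, where $n$ is the smaller sample size. For the same statistic and the same bootstrap, we determine both laws throughout the range $\log p=o(n)$, under arbitrary correlation matrices $R_1,R_2$ and without positive moments. The bootstrap is consistent if and only if the effective dimension $p^2/\max_k\tr(R_k^2)$ is $o(n^2)$. Strong dependence therefore permits nearly exponential dimension, while for bounded spectra the exact condition is $p=o(n^2)$. At and beyond this boundary the statistic has an explicit bias, and the bootstrap law acquires up to four spurious chi-square components. The size can then tend to zero or to one. A randomized plug-in correction restores the nominal size in every regime.
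\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H15; secondary 62G09, 62E20.

\section{Introduction}

Deciding whether two populations share a location vector is a basic task of multivariate analysis. In genomics and imaging it must be done with far more variables than observations, and Hotelling's statistic is then undefined. \citet{bs} and \citet{cq} replaced it by Euclidean quadratic forms. \citet{sd} divided each coordinate by an estimated scale. This creates a bias that grows with the dimension, which was addressed by \citet{pa} and \citet{fzwz}. Under strong correlation, quadratic statistics have weighted chi-square limits, and \citet{wx} gave a randomization test for the mean that needs no eigenvalue condition.

Spatial signs give protection against heavy tails. \citet{fs} studied a scale-invariant sign test for one sample, and \citet{fzw} and \citet{lwz} treated two samples. These papers obtain normal limits under weak dependence. A comparison of $p^2/\tr(R^2)$ with $n^2$ appears among the sufficient conditions of \citet{fs}. The bias that an estimated center causes in a sign statistic was computed by \citet{zpfw} for testing sphericity.

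The closest work is \citet{fw}. They introduced the pairwise-difference quantile (PDQ) scale into the two-sample sign statistic, and obtained a weighted chi-square null law and a consistent wild bootstrap under general dependence. Their Theorems 2.3 and 2.4 assume $p^{1/2}\log(pn)/n\to0$, whatever the correlation. Related one-sample results have similar restrictions. The bootstrap theorem of \citet{zf} needs $n\tr(\Omega^2)\to\infty$, where $\Omega$ is the sign covariance matrix. The limit theory of \citet{zzf} for quantile-standardized spatial medians needs $p^{1/2}\log p/n\to0$ and a bounded spectrum. These results do not say whether a restriction on $p$ is needed, or what the test does when it fails.

We answer both questions for the unmodified PDQ test. We expand the statistic and its bootstrap version up to and including the terms of order $n^{-2}$, for $\log p=o(n)$, under the null hypothesis and local alternatives. The expansions show that the bootstrap is consistent exactly when the effective dimension is $o(n^2)$. They also give the limit laws at and beyond that boundary, and remove the logarithms from the error bound of \citet{fw}.

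A Euclidean bound on the remainder of the spatial median is too crude for this purpose. We measure remainders by their coefficients in the observed directions, and leading terms by their inner products with those directions. To handle the dependence of the scale on the whole sample, we start from the observation of \citet{fw} that its linear term is even in each error. We carry that expansion to second order, where a part that is not even appears and contributes to the bias.

Section 2 states the results and Section 3 evaluates them in benchmark models. Section 4 concludes. Appendix A contains the proofs, and Appendix B discusses the variance assumption.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $U(x)=x/\|x\|$, and $\sym(A)=(A+A\T)/2$. The operator, Frobenius and $L^s$ norms are $\|\cdot\|\op$, $\|\cdot\|_F$ and $\|\cdot\|_s$. The standard normal density is $\phi$. The Kolmogorov distance is $\dK$, and $\dK^*$ means that the law of the first argument is conditional on the data. Constants $c,C>0$ depend only on the constants in the assumptions.

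\section{Method}

Let $I_1,I_2$ be disjoint index sets of sizes $n_1,n_2$. Put $N=n_1+n_2$, $n=\min(n_1,n_2)$ and $k'=3-k$. The observations are independent, identically distributed within each sample, and
\begin{equation}\label{model}
X_a=\theta_k+(D_k^\circ)^{1/2}R_k^{1/2}\xi_au_a,\qquad a\in I_k .
\end{equation}
Here $D_k^\circ$ is positive diagonal, $R_k$ is a positive definite correlation matrix, $u_a$ is uniform on the unit sphere of $\mathbb R^p$, and $\xi_a>0$ is independent of $u_a$. With $\vartheta=\theta_1-\theta_2$, we test $H_0:\vartheta=0$.

We first recall the procedure of \citet{fw}. Fix $\alpha\in(0,1)$. For $a\ne b$ in $I_k$, let $F_k$ be the distribution function of $|\xi_au_{a1}-\xi_bu_{b1}|$, and let $q_k$ be its $\alpha$-quantile. Set $D_k=q_k^2D_k^\circ$, with diagonal entries $d_{kj}$. The $j$th entry of the diagonal matrix $\hat D_k$ is the square of the empirical $\alpha$-quantile of $\{|X_{aj}-X_{bj}|:a<b\text{ in }I_k\}$. The spatial median $\hat\theta_k$ minimizes $\sum_{a\in I_k}\|\hat D_k^{-1/2}(X_a-\theta)\|$. For $a\in I_k$ define
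\begin{gather*}
Y_a=D_k^{-1/2}(X_a-\theta_k),\qquad S_a=U(Y_a),\qquad G_k=\E\{\|Y_a\|^{-1}(I-S_aS_a\T)\},\\
\varsigma_a=(-1)^{k-1}/n_k,\qquad z_a=\varsigma_aD_k^{1/2}G_k^{-1}S_a,\qquad W=\sym(D_1^{-1/2}G_1G_2D_2^{-1/2}).
\end{gather*}
Their estimates, marked by hats, use $\hat D_k$, $\hat\theta_k$ and sample averages. With independent Rademacher multipliers $e_a$, the statistic and its bootstrap version are
\begin{gather*}
\hat R_n=-\frac1{n_1n_2}\sum_{a\in I_1}\sum_{b\in I_2}U\{\hat D_1^{-1/2}(X_a-\hat\theta_2)\}\T U\{\hat D_2^{-1/2}(X_b-\hat\theta_1)\},\\
\hat b_n=\sum_a\hat z_a\T\hat W\hat z_a,\qquad T_n=\hat R_n-\hat b_n,\qquad T_n^*=\sum_{a\ne b}e_ae_b\hat z_a\T\hat W\hat z_b .
\end{gather*}
They are well defined with probability tending to one under the assumptions below. The level-$\beta$ test rejects when $T_n$ exceeds the conditional $(1-\beta)$-quantile $c^*_{1-\beta}$ of $T_n^*$.

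Let $Z$ be a centered Gaussian vector with the covariance matrix of $\sum_az_a$. The oracle quantities are
\[
U_n=\sum_{a\ne b}z_a\T Wz_b,\qquad U_n^*=\sum_{a\ne b}e_ae_bz_a\T Wz_b,\qquad
\Gamma_n(\vartheta)=(Z+\vartheta)\T W(Z+\vartheta)-\E Z\T WZ .
\]
Then $\Gamma_n=\Gamma_n(0)$ is a centered weighted chi-square variable, whose variance we call $\tau_n^2$. Multiplying out shows that $T_n,T_n^*,U_n,\Gamma_n,\tau_n$ are the quantities that \citet{fw} write with matrices $K_1,K_2,K_3$. The effective dimension and the associated scale are
\[
p_*=\frac{p^2}{\max_k\tr(R_k^2)}\in[1,p],\qquad \sigma_n=\frac1{np_*^{1/2}} .
\]
All parameters except $\alpha$ may depend on $n$, and limits are taken as $n\to\infty$.

\begin{assumption}\label{a1}
$n_1\asymp n_2$, $p\ge7$ and $\log p=o(n)$.
\end{assumption}
\begin{assumption}
Model \eqref{model} holds, and the diagonal entries of $D_k^\circ$ lie in $[c,C]$.
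\end{assumption}
\begin{assumption}\label{a3}
$c\le q_k\le C$, and $|F_k(t)-\alpha|\ge c|t-q_k|$ whenever $|t-q_k|\le c$.
\end{assumption}
\begin{assumption}\label{a4}
$p^2\E\|Y_a\|^{-4}\le C$.
\end{assumption}
\begin{assumption}\label{a5}
$n^{1/2}\tau_n/\sigma_n\to\infty$.
\end{assumption}

For $p\ge7$, Assumptions \ref{a1}--\ref{a4} follow from Assumptions 2.1--2.4 of \citet{fw} when their radial constant $M_{Y,n}$ is bounded, as it is in their normal, $t$ and mixture models. Assumption \ref{a5} only excludes a collapse of the oracle variance. Appendix B shows that $\tau_n\asymp\sigma_n$ if $p_*\to\infty$, and also for all $R_1,R_2$ if $D_1^\circ$ and $D_2^\circ$ are proportional.

To describe the terms of order $n^{-2}$, put $r_a=\|Y_a\|/\sqrt p$. For $a\ne b$ in $I_k$, let $\Upsilon=t\phi(t)$ with $t=(r_a^2+r_b^2)^{-1/2}$, and define
\begin{gather*}
c_k=\E r_a^{-1},\qquad \nu_a=\frac1{c_kr_a},\qquad m_{ki}=\E\nu_a^i,\qquad
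\omega_k=\frac1{\E\Upsilon}\,\E\Big(\frac{2r_ar_b}{r_a^2+r_b^2}\Upsilon\Big)\in(0,1],\\
\pi_k=\frac{c_{k'}}{c_k}\,\frac{\tr(D_k^{1/2}D_{k'}^{-1/2})}{n_kp},\qquad
\eta_k=\frac{c_k^2}{c_{k'}^2}\,\frac{\tr(D_{k'}D_k^{-1})}{n_{k'}p}.
\end{gather*}
The sum $\pi_1+\pi_2$ is the first-order bias removed by \citet{lwz}. With independent $\chi_1^2$ variables $\mathcal C_k,\mathcal C_k'$, independent of everything else, set
\begin{align}
\Lambda_n&=\sum_{k=1}^2\pi_k\Big\{\frac{\omega_k}{n_k}-\frac{m_{k2}}2\Big(\frac1{n_k}+\eta_k\Big)-\frac{m_{k'2}}{n_{k'}}+\frac{m_{k'3}}2\Big(\frac1{n_{k'}}-\eta_{k'}\Big)\Big\},\label{Lambda}\\
\Xi_n&=\sum_{k=1}^2\frac{\pi_k}{n_k}\big\{(m_{k2}-1)(\mathcal C_k-1)-(\mathcal C_k'-1)\big\}.\label{Xi}
\end{align}
The term containing $\omega_k$ comes from the estimated scales. The other terms come from the spatial medians and the matrices $\hat G_k$.

\begin{theorem}\label{thm:exp}
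Let Assumptions \ref{a1}--\ref{a4} hold.

\textup{(a)} Under $H_0$, both $T_n-U_n$ and $T_n^*-U_n^*$ are $O_p(n^{-1/2}\sigma_n+n^{-2})$.

\textup{(b)} If $\|\vartheta\|^2/p=O(\sigma_n+n^{-2})$, then
\begin{align}
T_n&=U_n+2\vartheta\T W\sum_az_a+\vartheta\T W\vartheta+\Lambda_n+o_p(\sigma_n+n^{-2}),\label{expT}\\
T_n^*&=U_n^*+\sum_{k=1}^2\frac{\pi_k}{n_k^2}\sum_{a\ne b\in I_k}e_ae_b\{(\nu_a-1)(\nu_b-1)-1\}+o_p(\sigma_n+n^{-2}).\label{expB}
\end{align}
Statements about $T_n^*$ refer here to the joint law of the data and the multipliers.
\end{theorem}

\begin{theorem}\label{thm:law}
Let $H_0$ and Assumptions \ref{a1}--\ref{a5} hold.

\textup{(a)} If $p_*=O(n^2)$, then $\dK(T_n,\Gamma_n+\Lambda_n)\to0$. If $p_*/n^2\to\infty$, then $n^2(T_n-\Lambda_n)\to0$ in probability.

\textup{(b)} In all cases, $\dK^*(T_n^*,\Gamma_n+\Xi_n)\to0$ in probability.

\textup{(c)} The bootstrap is consistent, that is, $\dK^*(T_n^*,T_n)\to0$ in probability, if and only if
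\begin{equation}\label{sharp}
p_*=o(n^2).
\end{equation}
Under \eqref{sharp}, $\dK(T_n,\Gamma_n)\to0$ and $\Pr(T_n>c^*_{1-\beta})\to\beta$.
\end{theorem}

The two discrepancies can be estimated. Obtain $\hat\Lambda_n$ and $\hat\Xi_n$ from \eqref{Lambda} and \eqref{Xi} by replacing $D_k$ with $\hat D_k$, and the law of $r_a$ with the empirical law of $\{\|\hat Y_a\|/\sqrt p:a\in I_k\}$. The four chi-square variables are simulated once.

\begin{corollary}\label{cor}
Let $T_n^{\rm c}=T_n-\hat\Lambda_n+\hat\Xi_n$. Under $H_0$ and Assumptions \ref{a1}--\ref{a5}, with no condition on $p_*$, we have $\dK^*(T_n^*,T_n^{\rm c})\to0$ in probability and $\Pr(T_n^{\rm c}>c^*_{1-\beta})\to\beta$. If instead of $H_0$ we assume $\|\vartheta\|^2/p=O(\tau_n+n^{-2})$ and $\tau_n\asymp\sigma_n$, then $\dK\{T_n^{\rm c},\Gamma_n(\vartheta)+\Xi_n\}\to0$, and the law of $c^*_{1-\beta}$ is the same as under $H_0$.
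\end{corollary}

\section{Size in benchmark models}

Under compound symmetry with a fixed positive correlation, $p_*$ is bounded. Condition \eqref{sharp} then holds automatically, and the admissible range grows from $p=o(n^2/\log^2n)$ to $\log p=o(n)$. More generally, \eqref{sharp} holds whenever the largest eigenvalue of $R_1$ or $R_2$ is of larger order than $p/n$. For a fixed AR(1) correlation, or any bounded spectrum, $p_*\asymp p$ and the exact condition is $p=o(n^2)$. The next result describes the failure outside this range.

\begin{proposition}\label{prop:ex}
Let $H_0$ and Assumptions \ref{a1}--\ref{a4} hold.

\textup{(a)} If the two populations are identical, then $\Lambda_n\le-2/(n_1n_2)$, and $\dK(T_n,\Gamma_n)\to0$ if and only if \eqref{sharp} holds.

\textup{(b)} If both are $N_p(\theta,I)$, $n_1=n_2$ and $p/n^2\to\gamma\in(0,\infty]$, then $n^2T_n$ converges in law to $N(-2,8/\gamma)$. The bootstrap law of $n^2T_n^*$ converges in probability to that of $N(0,8/\gamma)+2-\chi_2^2$, with independent terms. For $\gamma=\infty$ the bootstrap $p$-value tends to $1-e^{-2}$ in probability, so the size tends to zero for every $\beta<1-e^{-2}$.

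\textup{(c)} Fix $\beta\in(0,1)$. Let the populations be $N_p(\theta,I)$ and $(1-t^{5/2})N_p(\theta,I)+t^{5/2}N_p(\theta,t^2I)$, with $n_1=2n_2$ and $p/n^2\to\infty$. For every sufficiently small fixed $t>0$, the size tends to one.
\end{proposition}

\section{Conclusion}

The calibration of the PDQ test is governed by the effective dimension, with boundary $p_*\asymp n^2$. Beyond it the statistic is dominated by its bias and the bootstrap by the effect of centering. Our results assume a bounded inverse fourth moment, whereas \citet{fw} let that bound grow slowly. The correction in Corollary \ref{cor} adds noise of order $n^{-2}$. This is negligible under \eqref{sharp}, but it does not give oracle power at or beyond the boundary.

\appendix
\section{Proofs of the main results}

Assumptions \ref{a1}--\ref{a4} are in force. No result of \citet{fw} is used. Put
\[
\rho=p_*^{-1/2},\qquad \lambda=\rho+n^{-1},\qquad \epsilon=\rho n^{-1/2}+n^{-1}.
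\]
The remainders in Theorem \ref{thm:exp} are then $O_p(\epsilon/n)$ and $o_p(\lambda/n)$. The symbol $\on$ denotes any term of the form $O_p(\rho n^{-1/2})+o_p(n^{-1})$. The average over $a\in I_k$ is $\Av_k$. For arrays with one or two indices we use the root mean squares
\[
\rms{t_a}=\Big(N^{-1}\sum_at_a^2\Big)^{1/2},\qquad \rms{t_{ab}}=\Big(N^{-2}\sum_{a\ne b}t_{ab}^2\Big)^{1/2}.
\]
For $a\in I_k$ let
\[
x_a=\frac{X_a-\theta_k}{\sqrt p},\quad v_a=U(x_a),\quad \wt_a=1+\frac1{\|x_a\|},\quad \zeta_a=\frac{\xi_a}{\sqrt p},\quad g_a=\sqrt p\,R_k^{1/2}u_a .
\]
By Assumption \ref{a4}, $\E\wt_a^4\le C$. Hence $\rms{\wt_a^2}=O_p(1)$ and $\max_a\wt_a=O_p(n^{1/4})$. Each $g_{aj}$ has density $f_p(t)\propto(1-t^2/p)_+^{(p-3)/2}$. Uniformly in $p\ge7$, this density is bounded, is bounded below on $[-1,1]$, and has a bounded Lipschitz derivative.

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:ell}
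Let $a\in I_k$, $b\ne a$ and $\Sigma_k=(D_k^\circ)^{1/2}R_k(D_k^\circ)^{1/2}/p$.

\textup{(a)} $\E\zeta_a^{-4}+\E\|R_k^{1/2}u_a\|^{-4}\le C$ and $cI\preceq\sqrt p\,G_k\preceq CI$. In particular, $c_k\asymp1$ and $\pi_k\asymp\eta_k\asymp n^{-1}$.

\textup{(b)} For deterministic $h$ and $A$,
\begin{gather*}
c\,h\T\Sigma_kh\le\|h\T v_a\|_2^2\le\|h\T v_a\|_4^2\le Ch\T\Sigma_kh,\qquad
\|v_a\T Av_b\|_4\le C\|v_a\T Av_b\|_2\le C\rho\|A\|\op .
\end{gather*}
Moreover, $\|v_{aj}\|_4\le Cp^{-1/2}$ and $\|\E(\wt_a^2v_av_a\T)\|_F\le C\rho$.
\end{lemma}

\begin{proof}
(a) Put $y=R_k^{1/2}u_a$. Then $p^2\E\|Y_a\|^{-4}=q_k^4\E\zeta_a^{-4}\E\|y\|^{-4}$. Since $\E\|y\|^2=1$, the last factor is at least one, so $\E\zeta_a^{-4}\le C$. Boundedness of $f_p$ gives $\alpha=F_k(q_k)\le\Pr(\zeta_a\le K)+C/K$. Thus $\Pr(\zeta_a\le K)\ge\alpha/2$ for a constant $K$, and so $\E\|y\|^{-4}\le C$.

For a unit vector $h$ we have $\|R_k^{1/2}h\|\le\sqrt p$. The event $\{|h\T y|\le t,\ 2t\le\|y\|\le1/t\}$ therefore has probability at least $ct-Ct^4-t^2$, which is positive for a small constant $t$. On its intersection with $\{\zeta_a\le K\}$ we have $r_a^{-1}\{1-(h\T S_a)^2\}\ge c$. This bounds $\sqrt p\,G_k$ below, and $\sqrt p\,G_k\preceq c_kI\preceq CI$.

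(b) In an eigenbasis of $\Sigma_k$, the vector $v_a$ has the law of $(\lambda_i^{1/2}Z_i/\mathsf V^{1/2})_i$. Here the $\lambda_i$ are the eigenvalues, the $Z_i$ are independent standard normal, and $\mathsf V=\sum_i\lambda_iZ_i^2$. We have $\E\mathsf V\le C$, and $\E\mathsf V^{-2}\le C$ by (a). The Cauchy--Schwarz inequality gives $\E(Z_i^2/\mathsf V)\ge(\E|Z_i|)^2/\E\mathsf V$. As $\mathsf V^{-2}$ decreases in $Z_i^2$, also $\E(Z_i^4/\mathsf V^2)\le3\E\mathsf V^{-2}$. The coordinates have independent symmetric signs, so the inequalities of Khintchine and Minkowski give the first claim. For the second, apply the first to $v_a$ given $v_b$, and then to each coordinate of $\Sigma_k^{1/2}Av_b$. Finally, $\E(\wt_a^2v_av_a\T)\preceq C\Sigma_k$ by the Cauchy--Schwarz inequality, and $\|\Sigma_k\|_F\le C\rho$.
\end{proof}

A statistic is \emph{even} if it is unchanged when any $x_a$ is replaced by $-x_a$. An array $(t_{ab})$ is \emph{equivariant} if replacing every $x_a$ by $e_ax_a$ multiplies $t_{ab}$ by $e_ae_b$, for all signs $e_a$. Put
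\[
\cQ(t)=\sum_{a\ne b}\varsigma_a\varsigma_bt_{ab},\qquad \cQ^*(t)=\sum_{a\ne b}e_ae_b\varsigma_a\varsigma_bt_{ab}.
\]

\begin{lemma}\label{lem:sign}
Given the data, $\cQ^*(t)$ has second moment at most $Cn^{-2}\rms{t_{ab}}^2$. If $t$ is equivariant, the same is true of $\cQ(t)$ given the unordered pairs $\{x_a,-x_a\}$.
\end{lemma}

\begin{proof}
In both cases the signs are conditionally independent Rademacher variables. Their products over distinct pairs are orthonormal.
\end{proof}

The next lemma is a standard Lindeberg argument; compare \citet{wx}.

\begin{lemma}\label{lem:lind}
Let $y_a$ be independent centered vectors, identically distributed within each sample. Let $A$ be symmetric, and suppose $\|y_a\T Ay_b\|_4\le C/n$ for $a\ne b$ and $\|h\T y_a\|_4\le Cn^{-1/2}$. Let $Z$ be centered Gaussian with the covariance of $\sum_ay_a$. Then the characteristic functions of $\sum_{a\ne b}y_a\T Ay_b+h\T\sum_ay_a$ and $Z\T AZ-\E Z\T AZ+h\T Z$ differ by $o(1)$ at each point.
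\end{lemma}

\begin{proof}
Replace the $y_a$ one at a time by Gaussian vectors with the same covariances. By Jensen's inequality, replacing one factor multiplies a fourth moment above by at most three. At each step the terms containing the index $a$ are linear in that vector, and their sum has $L^4$ norm $O(n^{-1/2})$, as one sees by conditioning on it. A Taylor expansion with two matching moments bounds the total error by $O(Nn^{-3/2})$. The omitted Gaussian diagonal has variance $2\sum_a\tr\{(A\operatorname{Cov}y_a)^2\}=O(1/n)$.
\end{proof}

\subsection{Second-order expansion of the diagonal standardizer}

Write $H_k=\hat D_k^{-1/2}$ and $H_k^0=D_k^{-1/2}$. Let $\Theta_{kj}$ be the degenerate term in the Hoeffding decomposition of
\[
\frac1{q_kF_k'(q_k)}\binom{n_k}2^{-1}\sum_{a<b\in I_k}\mathbf 1\{|\zeta_ag_{aj}-\zeta_bg_{bj}|\le q_k\}.
\]

\begin{lemma}\label{lem:scale}
There are even diagonal matrices $\tilde H_k$ and an event $\mathcal E$ with $\Pr(\mathcal E)\to1$ such that the following hold.

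\textup{(a)} The diagonal entries of $\tilde H_k$, and on $\mathcal E$ those of $H_k$, lie in $[c,C]$. Also $\|H_k-H_k^0\|\op+\|\tilde H_k-H_k^0\|\op=o_p(1)$.

\textup{(b)} For every $s$, $\|\Theta_{kj}\|_s\le C_s/n$. In $L^4$ on $\mathcal E$, uniformly in $j$,
\[
\tilde H_{kj}-H_{kj}^0=O(n^{-1/2}),\qquad H_{kj}-\tilde H_{kj}=H_{kj}^0\Theta_{kj}+o(1/n).
\]

\textup{(c)} Put $\tilde\kappa_a=\max_k\|(\tilde H_k-H_k^0)v_a\|$ and $\kappa_a=\max_k\|(H_k-\tilde H_k)v_a\|$. Then $\|\tilde\kappa_a\|_4\le Cn^{-1/2}$ and $\rms{\kappa_a}=O_p(1/n)$.

\textup{(d)} If $B$ is $H_kH_l$ or $\tilde H_k\tilde H_l$, and $B^0=H_k^0H_l^0$, then $\rms{\wt_av_a\T(B-B^0)v_b}=\on$.
\end{lemma}

\begin{proof}
Fix $k,j$ and omit them. Let $\hat F$ be the empirical distribution function of the differences $|\zeta_ag_a-\zeta_bg_b|$, and let $q+x$ be its $\alpha$-quantile. Then $H/H^0=(1+x/q)^{-1}$. There are almost surely no ties, so $\hat F(q+x)=\alpha+O(n^{-2})$. Assumption \ref{a3} and Hoeffding's inequality for $U$-statistics give $\Pr(|x|>t)\le2e^{-cnt^2}$ for $t\le t_0$, where $t_0\le q/2$ is a constant. Let $\mathcal E$ be the event that $|x|\le t_0$ for all $k,j$.

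The function $F(t\mid z)=\Pr(|z-\zeta_ag_a|\le t)$ is even in $z$. As $\E\zeta_a^{-3}\le C$, it has two bounded derivatives in $t>0$, the second Lipschitz, uniformly in $z$. Write
\[
\hat F=F+\mathbb L+\mathbb D,\qquad \mathbb L(t)=2\Av_k\{F(t\mid\zeta_ag_a)-F(t)\},
\]
where $\mathbb D(t)$ is degenerate. Consider any bounded degenerate kernel whose second moment given one argument is at most $v$. Burkholder's inequality in the larger index, followed by Rosenthal's inequality in the smaller one, bounds the $L^s$ norm of its $U$-statistic by $C_s(n^{-1}v^{1/2}+n^{-3/2})$. Hence
\[
\|\mathbb D(q)\|_s\le C_s/n,\qquad \|\mathbb D(t)-\mathbb D(q)\|_{32}\le Cn^{-9/8}\quad\text{for }|t-q|\le n^{-1/4}.
\]
Cover this interval by a grid of mesh $n^{-2}$. The maximum over the grid has $L^{32}$ norm $O(n^{-17/16})$. Passing to the whole interval costs $O(n^{-2})$, because $\hat F$ is monotone and $F+\mathbb L$ is Lipschitz. Since $\mathbb D$ is bounded, the tail bound for $x$ gives $\|\mathbb D(q+x)-\mathbb D(q)\|_{32}=o(1/n)$.

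From now on all functions are evaluated at $q$. On $\mathcal E$, the variables $x,\mathbb L,\mathbb L',\mathbb L''$ are $O(n^{-1/2})$ in every $L^s$. Taylor's formula yields, in $L^{16}$ on $\mathcal E$,
\[
F'x=-\mathbb L-\mathbb D-x\mathbb L'-F''x^2/2+o(1/n).
\]
Since $F'\ge c$, we get $x=-\mathbb L/F'+O(1/n)$. Substituting this into the quadratic terms gives, in $L^8$ on $\mathcal E$,
\[
\log(H/H^0)=\Phi+\Theta+o(1/n),\qquad \Phi=\mathbb L/(qF')+b_1\mathbb L^2+b_2\mathbb L\mathbb L',
\]
with bounded deterministic $b_1,b_2$. Set $\tilde H=H^0e^\Phi$. It is even, and $|\Phi|\le C|\mathbb L|\le C$. This proves (b). Hoeffding's inequality and $\log p=o(n)$ give (a) and $\Pr(\mathcal E)\to1$.

Deleting the summands with index $a$ from $\mathbb L,\mathbb L'$ changes each entry of $\tilde H$ by at most $C/n$ and makes it independent of $v_a$. Jensen's inequality with weights $v_{aj}^2$ then bounds $\|\tilde\kappa_a\|_4$. The bound on $\rms{\kappa_a}$ follows from (b) and $\|v_{aj}\|_4^2\le C/p$. This proves (c).

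For (d), delete all summands containing $a$ or $b$. This changes $\Theta$ and the quadratic part of $\Phi$ by $O(n^{-3/2})$ in every $L^s$. Therefore
\[
B-B^0=B^{ab}+n^{-1}\{\varphi_1(x_a)+\varphi_2(x_b)\}+B^{\rm r},
\]
where all matrices are diagonal and $\varphi_1,\varphi_2$ are bounded. The matrix $B^{ab}$ is independent of $(x_a,x_b)$ and has entries $O(n^{-1/2})$ in $L^2$. The entries of $B^{\rm r}$ are $o(1/n)$ in $L^4$ on $\mathcal E$. By Lemma \ref{lem:ell},
\[
\E(\wt_av_a\T B^{ab}v_b)^2\le\frac Cn\sum_{j,j'}|\E\wt_a^2v_{aj}v_{aj'}|\,|\E v_{bj}v_{bj'}|\le\frac{C\rho^2}n .
\]
Conditioning on the argument of $\varphi_i$ shows that its term contributes $O(\rho^{1/2}/n)$ in $L^2$, and $\rho^{1/2}/n\le\rho n^{-1/2}+n^{-3/2}$. The last term is at most $\wt_a\|B^{\rm r}v_b\|$. Its second moment on $\mathcal E$ is at most $o(n^{-2})\sum_j\|\wt_a\|_4^2\|v_{bj}\|_4^2=o(n^{-2})$.
\end{proof}

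We work on $\mathcal E$ from now on. Lemmas \ref{lem:ell} and \ref{lem:scale} give, for every possibly random matrix $A$,
\begin{equation}\label{gram}
\rms{\wt_av_a\T Bv_b}=O_p(\lambda),\qquad \Big\|\frac1N\sum_av_av_a\T\Big\|\op=O_p(\lambda),\qquad \rms{v_a\T Av_b}\le O_p(\lambda)\|A\|_F .
\end{equation}
Indeed, the operator norm is that of the Gram matrix divided by $N$, so it is at most $1/N+\rms{v_a\T v_b}$. The third bound follows from the second.

\subsection{Spatial medians and plug-in matrices}

For $a\in I_k$ and $b\in I_l$ define
\begin{gather*}
w_a=\|H_kx_a\|^{-1},\quad \psi_a=w_ax_a,\quad \bar w_k=\Av_kw_a,\quad \bar\psi_k=\Av_k\psi_a,\quad P=H_1H_2,\\
V_k=\Av_k(w_a\psi_a\psi_a\T)H_k^2,\qquad J_k=\bar w_kI-V_k,\qquad \gamma_{kl}=\bar w_1\bar w_2/(\bar w_k\bar w_l),\\
M_{kl}=(J_1J_k^{-1})\T PJ_2J_l^{-1},\qquad E_{kl}=M_{kl}-\gamma_{kl}P,\qquad t_{ab}=\psi_a\T M_{kl}\psi_b .
\end{gather*}
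These use the estimated scales and the true centers. We need three other versions. A tilde means that $\tilde H_k$ replaces $H_k$. A superscript $0$ means that $H_k^0$ replaces $H_k$ and that $\bar w_k,V_k$ are expectations. A hat means that $x_a-\delta_k$ replaces $x_a$, where $\delta_k=(\hat\theta_k-\theta_k)/\sqrt p$. We have $S_a=H_k^0\psi_a^0$ and $\sqrt p\,G_kH_k^0=H_k^0J_k^0$, and likewise for the estimates. Hence
\[
U_n=\cQ(t^0),\qquad U_n^*=\cQ^*(t^0),\qquad T_n^*=\cQ^*(\hat t),\qquad \hat b_n=\sum_a\varsigma_a^2\hat t_{aa}.
\]
The arrays $\tilde t$ and $t^0$ are equivariant. Below, $B$ is any of $H_1^2,H_2^2,P$.

\begin{lemma}\label{lem:pert}
We have $\|J_k^{-1}\|\op=O_p(1)$ and $\|V_k^0\|_F+\|E_{kl}^0\|_F\le C\rho$. The quantities $\bar w_k,\gamma_{kl},V_k,E_{kl}$ differ from their tilde versions by $O_p(1/n)$ and from their population versions by $O_p(n^{-1/2})$, in Frobenius norm. Moreover, $\|\Av_k(w_a^i\psi_a)\|=O_p(n^{-1/2})$ for $i=0,1,2$, and
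\begin{equation}\label{rows}
\Big\langle\frac{\wt_a}{n_l}\sum_{b\in I_l\setminus\{a\}}v_a\T B\psi_b\Big\rangle=\on,\qquad \rms{\tilde t_{ab}-t_{ab}^0}=\on .
\end{equation}
\end{lemma}

\begin{proof}
We have $w_a/\tilde w_a=1+O(\kappa_a)$ and $\|(B-\tilde B)v_a\|\le C\kappa_a$. Thus
\begin{equation}\label{pert}
|\bar w_k-\Av_k\tilde w_a|+\|V_k-\tilde V_k\|_F+\|(P-\tilde P)V_k\|_F\le C\rms{\wt_a}\rms{\kappa_a}=O_p(1/n).
\end{equation}
The same argument with $\tilde\kappa_a$ compares $\tilde H_k$ with $H_k^0$. At $H_k^0$, the averages defining $\bar w_k$, $V_k$ and $\Av_k(w_a^i\psi_a)$ have independent summands with bounded second moments, and the last has mean zero. Lemma \ref{lem:ell} bounds $(J_k^0)^{-1}$ and $\|V_k^0\|_F$. The claims about $E_{kl}$ then follow from
\begin{equation}\label{JJ}
J_lJ_k^{-1}=(\bar w_l/\bar w_k)I+\{(\bar w_l/\bar w_k)V_k-V_l\}J_k^{-1},
\end{equation}
which shows that $P$ enters $E_{kl}$ only through $PV_1$, $PV_2$ and their transposes.

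In the first part of \eqref{rows}, replacing $B$ by $B^0$ costs $\on$. Replacing $\psi_b$ by $\psi_b^0$ then costs $O_p(\rho)\rms{\kappa_b+\tilde\kappa_b}$. What remains is, given $x_a$, a sum of independent centered terms, with second moment $O(\rho^2/n)$. For the second part, Lemma \ref{lem:scale}(d) and \eqref{gram} give $\rms{v_a\T(\tilde M_{kl}-M_{kl}^0)v_b}=\on$. The change of weights costs at most $C\rms{(\tilde\kappa_a+\tilde\kappa_b)v_a\T M^0_{kl}v_b}$, which is $O_p(\rho n^{-1/2})$ by the two $L^4$ bounds.
\end{proof}

The two measures of size mentioned in the introduction are
\[
\|h\|_\sharp=\inf\Big\{\rms{y_a}:h=\frac1N\sum_ay_av_a\Big\},\qquad \|h\|_\flat=\max_B\rms{\wt_av_a\T Bh},
\]
with $\inf\emptyset=\infty$. The Cauchy--Schwarz inequality, \eqref{gram} and $\max_a\wt_a=O_p(n^{1/4})$ give, uniformly in $h,h'$,
\begin{equation}\label{norms}
\begin{gathered}
|h\T Bh'|\le\|h\|_\sharp\|h'\|_\flat,\qquad \|h\|\le\|h\|_\sharp,\qquad \|h\|_\flat\le O_p(1)\|h\|,\\
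\|h\|_\flat\le O_p(\rho+n^{-3/4})\|h\|_\sharp,\qquad \|V_kh\|_\sharp\le C\|h\|_\flat .
\end{gathered}
\end{equation}
Since $\bar w_kJ_k^{-1}=I+V_kJ_k^{-1}=I+J_k^{-1}V_k$, both $J_k$ and $J_k^{-1}$ have norm $O_p(1)$ for each of $\|\cdot\|_\sharp$ and $\|\cdot\|_\flat$. By \eqref{JJ} and \eqref{rows},
\begin{equation}\label{flat}
|h\T E_{kl}h'|\le O_p(1)\|h\|_\flat\|h'\|_\flat,\qquad \|\bar\psi_k\|_\flat=O_p(\epsilon).
\end{equation}
We write $O_\sharp(1/n)$ for a vector $h$ with $\|h\|_\sharp=O_p(1/n)$.

Centering $x_a$ at $h$ changes $w_a$ and $\psi_a$ to $w_a(h)=\{1+s_a(h)\}w_a$ and $\psi_a(h)=\{1+s_a(h)\}(\psi_a-w_ah)$, where
\begin{equation}\label{s}
1+s_a(h)=\big(1-2w_a\psi_a\T H_k^2h+w_a^2\|H_kh\|^2\big)^{-1/2},\qquad a\in I_k.
\end{equation}
Put $\Psi_k(h)=\Av_k\psi_a(h)$.

\begin{lemma}\label{lem:med}
\textup{(a)} For fixed $K$ and uniformly over $\|h\|\le Kn^{-1/2}$,
\[
\max_a|s_a(h)|=o_p(1),\qquad \rms{s_a(h)}=O_p(\|h\|_\flat+1/n),\qquad \Av_kw_a(h)=\bar w_k+O_p(1/n).
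\]
For $i=0,1$, centering at $h$ changes $\Av_k(w_a^i\psi_a\psi_a\T)$ by $O_p(\|h\|_\flat+1/n)$ in trace norm.

\textup{(b)} With probability tending to one, $\Psi_k(\delta_k)=0$. Also $\|\delta_k\|=O_p(n^{-1/2})$, $\|\delta_k\|_\flat=O_p(\epsilon)$ and
\[
\Psi_k(\delta_l)=\bar\psi_k-J_kJ_l^{-1}\bar\psi_l+O_\sharp(1/n).
\]
\end{lemma}

\begin{proof}
Since $\max_aw_a\|h\|=o_p(1)$, we have $s_a(h)=w_a\psi_a\T H_k^2h+O(\wt_a^2\|h\|^2)$. Together with $\|\Av_k(w_a^2\psi_a)\|=O_p(n^{-1/2})$, this gives the first three bounds. The trace norm is at most
\[
C\Av_k\{\wt_a|s_a(h)|\}+2\|\Av_k(w_a^{i+1}\psi_a)\|\|h\|+\|h\|^2\Av_kw_a^{i+2},
\]
which proves (a). The same expansion gives
\begin{equation}\label{Psi}
\Psi_k(h)=\bar\psi_k-J_kh+O_p(1/n)h+O_\sharp(1/n),
\end{equation}
where the factor $O_p(1/n)$ is a scalar.

The convex function $\Av_k\|H_k(x_a-h)\|$ has gradient $-H_k^2\Psi_k(h)$. Also $H_k^2J_k=\sqrt p\,H_k^0G_kH_k^0+o_p(1)$ in operator norm. By \eqref{Psi}, the radial derivative is positive on the sphere $\|h\|=Kn^{-1/2}$, with probability close to one when $K$ and then $n$ are large. Every minimizer then lies inside the sphere, where there is no data point, and so $\Psi_k(\delta_k)=0$. This equation reads
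\begin{equation}\label{delta}
\delta_k=\Av_k[\{1+s_a(\delta_k)\}\psi_a]\big/\Av_kw_a(\delta_k),
\end{equation}
whence $\|\delta_k\|_\sharp=O_p(1)$. Now \eqref{Psi} gives $\delta_k=J_k^{-1}\bar\psi_k+O_\sharp(1/n)$. The remaining claims follow from \eqref{flat} and \eqref{Psi}.
\end{proof}

In particular, by \eqref{JJ},
\begin{equation}\label{hat}
|\hat\gamma_{kl}-\gamma_{kl}|+\|\hat E_{kl}-E_{kl}\|_F=O_p(\epsilon),
\end{equation}
and $\Av_k(\hat\psi_a\hat\psi_a\T-\psi_a\psi_a\T)$ has trace norm $O_p(\epsilon)$.

\subsection{Expansion of the statistic and the bootstrap}

\begin{proof}[Proof of Theorem \ref{thm:exp}(a)]
Under $H_0$, $\hat R_n=-\Psi_1(\delta_2)\T P\Psi_2(\delta_1)$. Put $\Delta=J_1^{-1}\bar\psi_1-J_2^{-1}\bar\psi_2$. By Lemma \ref{lem:med}, the two vectors are $J_1\Delta$ and $-J_2\Delta$ up to $O_\sharp(1/n)$. As $\|J_k\Delta\|_\flat=O_p(\epsilon)$,
\[
\hat R_n=(J_1\Delta)\T PJ_2\Delta+O_p(\epsilon/n)=\sum_{a,b}\varsigma_a\varsigma_bt_{ab}+O_p(\epsilon/n).
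\]
By \eqref{hat} and the trace-norm bound, $\hat b_n=\sum_a\varsigma_a^2t_{aa}+O_p(\epsilon/n)$. Hence $T_n=\cQ(t)+O_p(\epsilon/n)$, where
\[
\cQ(t)=\sum_{k,l}(-1)^{k+l}\bar\psi_k\T M_{kl}\bar\psi_l-\sum_kn_k^{-1}\Av_k(\psi_a\T M_{kk}\psi_a).
\]

We now pass to the tilde version. The last sum changes by $O_p(n^{-2})$, by Lemmas \ref{lem:scale}(c) and \ref{lem:pert}. In the first sum, $\bar\psi_k-\Av_k\tilde\psi_a=O_\sharp(1/n)$, so changing the vectors costs $O_p(\epsilon/n)$ by \eqref{norms} and \eqref{flat}. Next, $M_{kl}-\tilde M_{kl}$ equals $\tilde\gamma_{kl}(P-\tilde P)$ plus a matrix of operator norm $O_p(1/n)$. Since $\tilde w_a$ is even, Khintchine's inequality gives $\|\Av_k\tilde\psi_{aj}\|_4\le C(np)^{-1/2}$. With Lemma \ref{lem:scale}(b) this yields
\[
\|\Av_k\tilde\psi_a\|=O_p(n^{-1/2}),\qquad \|(P-\tilde P)\Av_k\tilde\psi_a\|=O_p(n^{-3/2}).
\]
Changing the matrices therefore costs $O_p(n^{-2})$. Finally, $\cQ(\tilde t)-U_n=\on/n$ by Lemma \ref{lem:sign} and \eqref{rows}. This proves the claim for $T_n$.

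For the bootstrap, note that for $a\in I_k$ and $b\in I_l$,
\begin{equation}\label{that}
\hat t_{ab}=\{1+s_a(\delta_k)\}\{1+s_b(\delta_l)\}(\psi_a-w_a\delta_k)\T\hat M_{kl}(\psi_b-w_b\delta_l).
\end{equation}
Removing the first two factors and replacing $\hat M_{kl}$ by $M_{kl}$ costs $O_p(\epsilon)$ in root mean square. The terms linear in $\delta$ are $O_p(\epsilon)$ by \eqref{flat} and $\|\delta_k\|_\flat=O_p(\epsilon)$. The quadratic term is $O_p(1/n)$. Also $\rms{t_{ab}-\tilde t_{ab}}=O_p(1/n)$. Thus $\rms{\hat t_{ab}-t_{ab}^0}=O_p(\epsilon)$, and Lemma \ref{lem:sign} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}(b)]
Steps 1--5 treat $H_0$. We may argue along subsequences. If $n\rho\to\infty$, terms of order $n^{-2}$ are $o(\sigma_n)$ and part (a) suffices. In Steps 1--5 we therefore assume $\rho=O(1/n)$. Then $p\ge cn^2$, $\lambda\asymp\epsilon\asymp1/n$ and $\on=o_p(1/n)$. We write $\approx$ for equality up to $o_p(1/n)$, in root mean square for arrays.

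\emph{Step 1: the weights.} For $a\in I_k$, the variable $\psi_a^{0\top}B^0\psi_a^0$ is bounded and has the law of $g\T D_kB^0g/g\T g$ with $g\sim N(0,R_k)$. After division by $p$, numerator and denominator have variance $O(\rho^2)$. The ratio is thus $\tr(D_kB^0)/p+o(1)$ in every $L^s$. By Lemma \ref{lem:scale}(a), removing the superscripts changes it by $o_p(1)$ uniformly in $a$, and $w_a=c_k\nu_a\{1+o_p(1)\}$ uniformly. Also $\Av_k\nu_a^i=m_{ki}+o_p(1)$ for $i\le3$, because $\E\nu_a^4\le C$.

By \eqref{delta}, $\delta_l=\{c_l^{-1}+o_p(1)\}\bar\psi_l+O_\sharp(1/n)$. The last term has $\|\cdot\|_\flat=o_p(1/n)$ by \eqref{norms}. So \eqref{rows} gives
\begin{equation}\label{inner}
\wt_a\psi_a\T B\delta_l\approx\wt_a\mathbf 1\{a\in I_l\}\frac{\tr(D_lB^0)}{pn_lc_l},\qquad
\delta_k\T B\delta_l\approx\mathbf 1\{k=l\}\frac{\tr(D_lB^0)}{pn_lc_l^2}.
\end{equation}
For $a\in I_k$ write $s_a=s_a(\delta_k)$ and $s_a'=s_a(\delta_{k'})$. At these points the bracket in \eqref{s} differs from one by $O_p(1/n)$ in root mean square, and by $o_p(1)$ uniformly. Linearizing it gives
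\begin{equation}\label{sa}
s_a\approx(\nu_a-\nu_a^2/2)/n_k,\qquad s_a'\approx-\eta_k\nu_a^2/2 .
\end{equation}

\emph{Step 2: the diagonal terms.} Put $c_{kl}=\Av_kw_a(\delta_l)$ and $y_{kl}=\Av_k[\{1+s_a(\delta_l)\}\psi_a]$. By \eqref{delta}, $\Psi_k(\delta_l)=y_{kl}-c_{kl}y_{ll}/c_{ll}$. Hence, exactly,
\begin{equation}\label{exact}
\hat R_n=\frac{c_{21}}{c_{11}}y_{12}\T Py_{11}+\frac{c_{12}}{c_{22}}y_{22}\T Py_{21}-y_{12}\T Py_{21}-\frac{c_{12}c_{21}}{c_{11}c_{22}}y_{22}\T Py_{11}.
\end{equation}
Expand this as a sum over pairs $(a,b)$. Let $Q_a=\psi_a\T P\psi_a$ and $A_k=\tr(D_kP^0)/p$, so that $\pi_k=\gamma_{kk}^0A_k/n_k$. The terms with $a=b\in I_k$ add up to
\begin{equation}\label{diagR}
\frac{c_{k'k}}{n_kc_{kk}}\Av_k\{(1+s_a)(1+s_a')Q_a\}.
\end{equation}

The contribution of sample $k$ to $\hat b_n$ is $n_k^{-1}\Av_k\{\hat\psi_a\T(\hat\gamma_{kk}P+\hat E_{kk})\hat\psi_a\}$, where $\hat\gamma_{kk}=c_{k'k'}/c_{kk}$. By \eqref{inner},
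\[
\Av_k(\hat\psi_a\T P\hat\psi_a)\approx\Av_k\{(1+s_a)^2Q_a\}+A_k(m_{k2}-2)/n_k .
\]
By Lemma \ref{lem:pert} and \eqref{gram}, the matrices $V_l$, $E_{kk}$ and $\Av_k(\psi_a\psi_a\T)$ have Frobenius norm $O_p(n^{-1/2})$. So \eqref{hat}, the trace-norm bound and \eqref{JJ} give
\[
\Av_k(\hat\psi_a\T\hat E_{kk}\hat\psi_a)\approx\frac{\Av_k\{\psi_a\T P(\gamma_{kk}V_k-V_{k'})\psi_a\}}{\bar w_k}\approx\frac{\gamma_{kk}\Av_k(w_aQ_a)}{n_k\bar w_k}\approx\frac{\gamma_{kk}A_k}{n_k}.
\]
In the middle step we used $\psi_a\T H_k^2\psi_a=1$, and dropped the terms with two distinct indices, which total $O_p(\lambda^2)$ by \eqref{gram}. Thus \eqref{diagR} minus the contribution of sample $k$ to $\hat b_n$ equals
\[
\pi_k\Big[\Av_{k'}\{\nu_a(s_a'-s_a)\}+\Av_k(s_a'-s_a)-\frac{m_{k2}-1}{n_k}\Big]+o_p(n^{-2}).
\]
By \eqref{sa}, the two averages are, up to $o_p(1/n)$,
\[
-\frac{\eta_{k'}m_{k'3}}2-\frac{m_{k'2}-m_{k'3}/2}{n_{k'}}\qquad\text{and}\qquad-\frac{\eta_km_{k2}}2-\frac{1-m_{k2}/2}{n_k}.
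\]
Summing over $k$, the diagonal part of $\hat R_n$ minus $\hat b_n$ is $\Lambda_n-\sum_k\pi_k\omega_k/n_k+o_p(n^{-2})$.

\emph{Step 3: the off-diagonal terms.} If $\rms{y_a}+\rms{y_a'}=O_p(1/n)$, then
\[
\frac1{n_kn_l}\sum_{a\in I_k,\,b\in I_l,\,a\ne b}\{(1+y_a)(1+y_b')-1\}\psi_a\T P\psi_b=o_p(n^{-2}).
\]
This follows from \eqref{rows} for the linear terms and from \eqref{gram} for the product. It applies to $s_a$, $s_a'$ and $\tilde w_a/w_a-1$, and to scalar factors $1+O_p(1/n)$. The off-diagonal part of \eqref{exact} is therefore
\[
\cQ(\tilde\gamma_{kl}\tilde\psi_a\T\tilde P\tilde\psi_b)+\cQ\{\tilde\gamma_{kl}\tilde\psi_a\T(P-\tilde P)\tilde\psi_b\}+o_p(n^{-2}).
\]
The first array is equivariant. It is $\approx t_{ab}^0$ by \eqref{rows}, \eqref{gram} and $\|\tilde E_{kl}\|_F=o_p(1)$. By Lemma \ref{lem:sign}, the first term is $U_n+o_p(n^{-2})$. Call the second term $\mathcal S$.

\emph{Step 4: the scale bias.} We show that $\mathcal S=\sum_k\pi_k\omega_k/n_k+o_p(n^{-2})$. Write $\tilde\psi_a=\iota_aD_k^{1/2}g_a/\sqrt p$. The scalar $\iota_a$ is even, tends to one in probability, and is at most $C/\|R_k^{1/2}u_a\|$. Lemma \ref{lem:ell}(a) gives $\|\iota_a\iota_b-1\|_3\to0$ for $a\ne b$. Put
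\[
u_j^{kl}=\frac1{n_kn_l}\sum_{a\in I_k,\,b\in I_l,\,a\ne b}g_{aj}g_{bj}.
\]
This is $O(1/n)$ in every $L^s$. By Lemma \ref{lem:sign}, inserting the factors $\iota_a\iota_b$ changes it by $o(1/n)$ in $L^2$, uniformly in $j$. Lemma \ref{lem:scale}(b) now gives
\begin{equation}\label{S}
\mathcal S=\sum_{k,l}(-1)^{k+l}\gamma_{kl}^0\,\frac1p\sum_jP_j^0(d_{kj}d_{lj})^{1/2}(\Theta_{1j}+\Theta_{2j})u_j^{kl}+o_p(n^{-2}).
\end{equation}

Fix $i,k,l$ and let $\mathcal Y_j=n^2\Theta_{ij}u_j^{kl}$. It is bounded in $L^4$, and is a function of $\zeta=(\zeta_a)_a$ and the column $(g_{aj})_a$. The first two coordinates of $\sqrt p\,u_a$ are within total variation distance $C/p$ of $N(0,I_2)$ \citep{df}. By this and Pinsker's inequality, the joint law of columns $j,j'$ is within distance
\[
\mathsf v_{jj'}=C\big(N/p+N^{1/2}\max_k|R_{k,jj'}|\big)
\]
of the product of its marginals. Under the product law, the variables $\mathcal Y_j-\E(\mathcal Y_j\mid\zeta)$ are uncorrelated. Their true covariance is thus at most $C\mathsf v_{jj'}^{1/2}$, by the Cauchy--Schwarz inequality. The average of $\mathsf v_{jj'}$ over $j,j'$ is $O(N/p+N^{1/2}\rho)=o(1)$. We may therefore replace each $\mathcal Y_j$ in \eqref{S} by $\E(\mathcal Y_j\mid\zeta)$.

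In this conditional expectation, a pair from $u_j^{kl}$ survives only if it equals the pair from $\Theta_{ij}$. So it vanishes unless $i=k=l$. In that case $n_k^2\E(\Theta_{kj}u_j^{kk}\mid\zeta)$ is a $U$-statistic in $\zeta$ with a bounded kernel that does not depend on $j$. Its mean is
\begin{equation}\label{om}
2\,\E\big[g_{aj}g_{bj}\mathbf 1\{|\zeta_ag_{aj}-\zeta_bg_{bj}|\le q_k\}\big]\big/\{q_kF_k'(q_k)\}.
\end{equation}
Now $f_p\to\phi$ uniformly, the $g_{aj}$ have bounded moments, and $\E\zeta_a^{-1}\le C$. Taking $g_{aj},g_{bj}$ standard normal thus changes numerator and denominator by $o(1)$. In the normal case let $t=q_k(\zeta_a^2+\zeta_b^2)^{-1/2}$. Rotating the two coordinates and using $\int_{-t}^t(1-z^2)\phi(z)\,dz=2t\phi(t)$, we find that \eqref{om} becomes
\[
\E\Big\{\frac{2\zeta_a\zeta_b}{\zeta_a^2+\zeta_b^2}\,2t\phi(t)\Big\}\Big/\E\{2t\phi(t)\}.
\]
Both integrands are bounded Lipschitz functions of $(\log\zeta_a,\log\zeta_b)$, and $q_kr_a/\zeta_a\to1$ in probability. The denominator is bounded below by Assumption \ref{a3}. Hence $\E\Upsilon\ge c$, and \eqref{om} is $\omega_k+o(1)$. Since $p^{-1}\sum_jP_j^0d_{kj}=A_k$, the claim about $\mathcal S$ follows. This proves \eqref{expT} under $H_0$.

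\emph{Step 5: the bootstrap.} We have $\|\Av_k(\hat\psi_a\hat\psi_a\T)\|\op=O_p(1/n)$ and $\|\hat E_{kl}\|_F=o_p(1)$. As in \eqref{gram}, $\hat\psi_a\T\hat E_{kl}\hat\psi_b\approx0$. Likewise $\gamma_{kl}^0\psi_a\T P\psi_b\approx t_{ab}^0$, by Lemma \ref{lem:scale}(a),(d) and $\|E^0_{kl}\|_F\to0$. Inserting \eqref{inner} into \eqref{that} gives
\[
\hat t_{ab}\approx t_{ab}^0+\mathbf 1\{k=l\}\pi_k(\nu_a\nu_b-\nu_a-\nu_b).
\]
Lemma \ref{lem:sign} proves \eqref{expB}.

\emph{Step 6: alternatives.} Let $\rho$ be arbitrary again and put $\mu=\vartheta/\sqrt p$, so that $\|\mu\|^2=O(\lambda/n)$. For fixed errors $x_a$, neither $\hat b_n$ nor $T_n^*$ depends on $\mu$, while $\hat R_n=-\Psi_1(\delta_2-\mu)\T P\Psi_2(\delta_1+\mu)$. Lemmas \ref{lem:ell}(b) and \ref{lem:scale}(b) give
\[
\|\mu\|_\flat=O_p(\lambda^{1/2}\|\mu\|)=O_p(\lambda n^{-1/2}).
\]
By Lemma \ref{lem:med}(a), the derivative of $\Psi_k$ on the relevant segment is $-J_k+O_p(\epsilon)$ in operator norm. Also $\epsilon\le2(\lambda/n)^{1/2}$. By Lemma \ref{lem:med}(b) and \eqref{norms}, the shift therefore adds
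\[
\mu\T W'\mu+2\mu\T W'\Delta+O_p(\lambda n^{-3/2}),\qquad W'=\sym(J_1\T PJ_2),
\]
to $\hat R_n$. As $\|W'-pW\|\op=o_p(1)$, the first term is $\vartheta\T W\vartheta+o_p(\lambda/n)$.

The second term is $\sum_kh_k\T\bar\psi_k$, where $h_k=2(-1)^{k-1}(J_k^{-1})\T W'\mu$. Replacing $\psi_a$ by $\tilde\psi_a$ costs $O_p(\|\mu\|_\flat/n)$. By \eqref{pert} and Lemma \ref{lem:scale}(b), $\|h_k-\tilde h_k\|=O_p(\|\mu\|/n)$, so replacing $h_k$ by $\tilde h_k$ costs $O_p(\|\mu\|n^{-3/2})$. Both costs are $o_p(\lambda/n)$. Finally, $\Av_k(\tilde h_k\T\tilde\psi_a-h_k^{0\top}\psi_a^0)$ is a Rademacher sum given the pairs $\{x_a,-x_a\}$. By \eqref{gram} and Lemma \ref{lem:scale}(a), its conditional standard deviation is $o_p\{(\lambda/n)^{1/2}\|\mu\|\}=o_p(\lambda/n)$. Since $\sum_kh_k^{0\top}\Av_k\psi_a^0=2\vartheta\T W\sum_az_a$, this proves \eqref{expT}.
\end{proof}

\subsection{Limit laws and wild bootstrap}

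We use the inequality of \citet{cw}: a polynomial $Q$ of degree at most two in a Gaussian vector, with variance one, satisfies $\sup_t\Pr(|Q-t|\le x)\le Cx^{1/2}$. Weak limits of such variables are thus continuous, and convergence to them holds in Kolmogorov distance.

\begin{proof}[Proof of Theorem \ref{thm:law}]
Put $\bar\tau_n=\tau_n+n^{-2}$. After passing to a subsequence, there are two cases. Either $\rho\to0$, and $\tau_n\asymp\sigma_n$ by Proposition \ref{prop:var}. Or $\rho\ge c$, and $n^{3/2}\tau_n\to\infty$ by Assumption \ref{a5}. Parts (b) and (a) of Theorem \ref{thm:exp}, respectively, show that \eqref{expT} and \eqref{expB} hold with remainder $o_p(\bar\tau_n)$. In both cases $n^2\tau_n\to\infty$ is equivalent to \eqref{sharp}, and $\tau_n\asymp\bar\tau_n$ is equivalent to $p_*=O(n^2)$. We may also assume that $\Gamma_n/\bar\tau_n$, $\Xi_n/\bar\tau_n$ and $\Lambda_n/\bar\tau_n$ converge in law to $\Gamma$, $\Xi$ and $\Lambda$, with $\Gamma,\Xi$ independent. Their fourth moments are bounded, so their variances converge.

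Since $\sum_{a\ne b}\E(z_a\T Wz_b)^2\le\tau_n^2/2$, Lemma \ref{lem:ell}(b) gives $\|z_a\T Wz_b\|_4\le C\tau_n/n$. By Lemma \ref{lem:lind}, $T_n/\bar\tau_n$ converges in law to $\Gamma+\Lambda$. The variable $\Gamma$ is continuous if $p_*=O(n^2)$ and zero if $p_*/n^2\to\infty$. This proves (a).

For $a\in I_k$ let $y_a=(z_a,(\nu_a-1)\mathbf e_k,\mathbf e_k)$, where $\mathbf e_1,\mathbf e_2$ is the standard basis of $\mathbb R^2$. The leading term of \eqref{expB} is $\sum_{a\ne b}e_ae_by_a\T Ay_b$ for a block diagonal $A$, and $\|y_a\T Ay_b\|_4\le C\bar\tau_n/n$. The matrix $\E y_ay_a\T$ is also block diagonal, because $z_a$ is odd, $\nu_a$ is even and $\E\nu_a=1$. The corresponding centered Gaussian form therefore has the law of $\Gamma_n+\Xi_n$.

Following \citet{h52}, take a second independent set of multipliers $e_a'$. Apply Lemma \ref{lem:lind} to $(e_ay_a,e_a'y_a)$ and each linear combination of the two forms. The two copies of $T_n^*/\bar\tau_n$ then converge jointly to independent copies of the continuous variable $\Gamma+\Xi$. So at each point the conditional distribution function has the correct limiting mean and vanishing variance. This proves (b).

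Under \eqref{sharp}, $\Lambda=\Xi=0$, which gives consistency and $\dK(T_n,\Gamma_n)\to0$. The limit law is continuous, so the size tends to $\beta$. If \eqref{sharp} fails, choose the subsequence so that $p_*\ge cn^2$. Then $\bar\tau_n\asymp n^{-2}$ and $\operatorname{Var}\Xi\ge\liminf2\pi_1^2/(n_1\bar\tau_n)^2>0$. The limits $\Gamma+\Lambda$ and $\Gamma+\Xi$ have different variances. Their distribution functions thus differ at a common continuity point, and the bootstrap is inconsistent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemmas \ref{lem:scale} and \ref{lem:med}, $\|\hat Y_a\|/\|Y_a\|\to1$ in probability, uniformly in $a$. So the estimates of $m_{k2},m_{k3},n\pi_k,n\eta_k$ are consistent. The estimate of $\omega_k$ lies in $(0,1]$, which suffices if $n\rho\to\infty$. If $n\rho$ is bounded it is consistent, since its integrands are bounded and Lipschitz in the log radii, and $\E\Upsilon\ge c$ by Step 4. Hence $T_n^{\rm c}=T_n-\Lambda_n+\Xi_n+o_p(\bar\tau_n)$, and under $H_0$ the limit of $T_n^{\rm c}/\bar\tau_n$ is $\Gamma+\Xi$. Under the alternatives, use \eqref{expT} and Lemma \ref{lem:lind}, noting that $\|\vartheta\T Wz_a\|_4\le C\|\mu\|\rho^{1/2}/n\le C\bar\tau_nn^{-1/2}$. The bootstrap does not depend on $\theta_1,\theta_2$.
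\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Assumption \ref{a5} holds by Proposition \ref{prop:var}.

(a) Here $\pi_k=\eta_{k'}=1/n_k$. Put $x=1/n_1$ and $y=1/n_2$, and drop the sample index. Since $\omega\le1\le\min(m_2,m_3)$,
\[
\Lambda_n=\omega(x^2+y^2)-\tfrac12m_2(x+y)^2-2m_2xy-\tfrac12m_3(x-y)^2\le-2xy .
\]
If \eqref{sharp} fails, then $\Lambda<0$ along a subsequence, so $\Gamma+\Lambda$ and $\Gamma$ have different laws.

(b) Now $\omega,m_2,m_3\to1$. Thus $n^2\Lambda_n\to-2$, and $n^2\Xi_n$ converges in law to $2-\chi_2^2$. Also $\Gamma_n$ has the law of $2(\chi_p^2-p)/(np)$. Apply Theorem \ref{thm:law}, and note that $\Pr(2-\chi_2^2\ge-2)=1-e^{-2}$.

(c) Let $n\to\infty$ and then $t\to0$. The quantities $n_k\pi_k$, $n_{k'}\eta_k$, $m_{12}$, $m_{13}$ and $m_{22}$ tend to one, while $m_{23}\sim t^{-1/2}$. Hence $\lim_nn^2\Lambda_n\sim t^{-1/2}/8$. The limiting variance of $n^2\Xi_n$ stays bounded. By Theorem \ref{thm:law}(b) and Chebyshev's inequality, $n^2c^*_{1-\beta}$ is, with probability tending to one, below a constant that does not depend on $t$. Theorem \ref{thm:law}(a) finishes the proof.
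\end{proof}

\section{Comments on the variance assumption}

\begin{proposition}\label{prop:var}
Under Assumptions \ref{a1}--\ref{a4}, $\tau_n\le C\sigma_n$. If $p_*$ exceeds a sufficiently large constant, or if $D_1^\circ$ and $D_2^\circ$ are proportional, then also $\tau_n\ge c\sigma_n$.
\end{proposition}

\begin{proof}
The upper bound follows from Lemma \ref{lem:ell}. Let $\Omega_k=\E S_aS_a\T$ for $a\in I_k$, and let $K_k=\sym(G_{k'}D_{k'}^{-1/2}D_k^{1/2}G_k^{-1})$. Dropping the nonnegative cross-sample term and using the Cauchy--Schwarz inequality,
\[
\tau_n^2\ge2\sum_kn_k^{-2}\|\Omega_k^{1/2}K_k\Omega_k^{1/2}\|_F^2\ge2\sum_k\frac{\{\tr(K_k\Omega_k^2)\}^2}{n_k^2\tr(\Omega_k^2)}.
\]
Lemma \ref{lem:ell}(b) gives $\Omega_k\succeq cR_k/p$. It thus suffices to show $\tr(K_k\Omega_k^2)\ge c\tr(\Omega_k^2)$. If $\rho$ is small, then $\sqrt p\,G_k=c_kI+O(\rho)$ in operator norm, so $K_k\succeq cI$. If the diagonals are proportional, $D_{k'}^{-1/2}D_k^{1/2}$ is a multiple of $I$ that is bounded below. Both $G_k$ and $\Omega_k$ are diagonal in an eigenbasis of $R_k$, by sign symmetry. Hence $G_k^{-1}\Omega_k^2$ is positive semidefinite, and $\tr(G_{k'}G_k^{-1}\Omega_k^2)\ge c\tr(\Omega_k^2)$ by Lemma \ref{lem:ell}(a).
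\end{proof}

Assumption \ref{a5} is therefore a restriction only when $p_*$ is bounded and the diagonals are not proportional. It then reads $n^{3/2}\tau_n\to\infty$. This is weaker than the order $\tau_n\asymp n^{-1}$ that \citet{fw} use in their discussion of compound symmetry.

\end{document}
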